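# Optimal grid sizes for differential games: an exponent determined by Lie brackets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite horizon zero-sum differential games in $\mathbb R^d$ with Lipschitz costs and dynamics $\sigma_0(x)+\sum_{i=1}^m u_i(x,a,b)\sigma_i(x)$. The vector fields $\sigma_i$ are smooth and Lipschitz, and the coefficients $u_i$ are bounded and Lipschitz. To guarantee an accuracy $\varepsilon$, the classical estimates require a time step $\varepsilon^2$ and $\varepsilon^{-2d}$ nodes per time level. We construct a monotone scheme that needs only $O(\varepsilon^{-Q})$ nodes, where
$$Q=\sum_{j=1}^d\frac{2w_j}{2w_j-1}$$
and the $w_j$ are integer weights attached to the vector fields. If the Lie brackets span $\mathbb R^d$ with constant ranks, the $w_j$ are the bracket lengths. In that case $Q$ is optimal among all semi-Lagrangian or Markov chain schemes, on arbitrary meshes, that use this time step and are accurate for all time-dependent coefficients. We also find the optimal size for the larger time steps allowed by separated dynamics. Without any rank condition, one can take $Q=d+O(d/\log d)$ for fixed $m$, whereas any deterministic algorithm needs of order $\varepsilon^{-d}$ evaluations of the terminal cost in the worst case. The multiplicative constants depend on the system, and in particular on $d$.

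**Keywords:** differential games, Hamilton–Jacobi–Isaacs equation, semi-Lagrangian schemes, error estimates, curse of dimensionality, Lie brackets, lower bounds.

## 1 Introduction

The value of a two-player differential game, defined through non-anticipative strategies by Elliott and Kalton [14], is the viscosity solution of a Hamilton–Jacobi–Isaacs equation (Evans and Souganidis [15]; see also [5]). With a maximum running cost, it describes backward reachable sets under state constraints and disturbances [9].

A time discretization with step $\tau$ approximates this value within $O(\tau^{1/2})$ (Souganidis [24]). Bokanowski and Warin [10] obtained $O(\tau)$ for dynamics that are separated in the two controls and have convex velocity sets.

Most of the cost, however, comes from the discretization in space. Monotone finite differences with mesh $h$ have error $O(h^{1/2})$ (Crandall and Lions [13]). In semi-Lagrangian schemes [6, 16] and Markov chain approximations [20], interpolation contributes an error $O(h/\sqrt\tau)$; see [17] for one player. An accuracy $\varepsilon$ is thus guaranteed with $\varepsilon^{-2d}$ nodes, the square of the number needed to store a Lipschitz function.

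This cost has motivated tree algorithms [3], multilevel methods [2] and the neural network schemes of [10]. For one player, estimates involving the time oscillation of the controls are proposed in [4]. Tight complexity bounds are known for stochastic problems with Lipschitz transition densities [12], which excludes deterministic dynamics.

The geometry of the dynamics has also been used to build discretizations. We mention schemes on the Heisenberg group [1], lattices of reachable points [8], stencils obtained by lattice reduction [21], and finite models of incrementally stable systems [23]. To our knowledge, the number of nodes that dynamic programming really needs for a given family of vector fields has not been determined.

This work determines it, for grids that serve all games built on the same vector fields and under a constant rank condition. A direction generated by a bracket of length $w$ contributes $2w/(2w-1)$ to the exponent. The classical value $2$ is therefore needed only in the directions on which the players act directly. With a fixed number of control fields, the exponent $2d$ drops to $(1+o(1))d$ as $d\to\infty$, and this last statement needs no rank condition.

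The exponent comes from a balance between two errors. Interpolation can be read as an unbiased random rounding of the state, and the total variance must be $O(\varepsilon^2)$. Near a given point, a coordinate of weight $w$ moves at speed $O(\delta^{w-1})$ during a time $\delta$, after which it must be replaced. With mesh $h$, its motion creates a variance $h\delta^{w-1}$ per unit time, and its replacements create $h^2/\delta$. Both equal $\varepsilon^2$ when $h=\delta^w=\varepsilon^{2w/(2w-1)}$.

There are two difficulties. First, the coordinates depend on where they were last chosen, and storing this information could cancel the gain. We choose them in a discrete family of polynomial bases, of which only boundedly many are usable at any point. Second, the lower bound must hold for arbitrary meshes and transition rules. We drive the system by random manoeuvres at nested time scales, and show that the nodes must resolve the effect of each scale.

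The proofs borrow privileged coordinates from sub-Riemannian geometry [7, 19], and scale-dependent norms in the spirit of [22]. Lemma A.1 is a form of accessibility under sampling (compare [18]). The accumulation of lost information in Appendix A is close in spirit to memory lower bounds for streaming algorithms [11].

Section 2 gives the setting and the results. Section 3 constructs the coordinates, Section 4 defines the scheme, and Section 5 proves the error estimate. Examples are given in Section 6. The appendices contain the proof of the lower bound and the computation of the weights.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $a\vee b=\max(a,b)$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $\varepsilon$ or $\tau$.

## 2 Setting of the problem and main results

**Preliminary definitions.** Fix $T>0$, $\Lambda\ge0$, $m\ge 1$, and a closed ball $\Omega\subset\mathbb R^d$ of positive radius. We use the following assumptions.

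**(H0)** $A\subset\mathbb R^{n_A}$ and $B\subset\mathbb R^{n_B}$ are non-empty and compact.

**(H1)** $\sigma_0,\dots,\sigma_m:\mathbb R^d\to\mathbb R^d$ are $C^\infty$ and Lipschitz continuous.

**(H2)** $u:\mathbb R^d\times A\times B\to U:=[-1,1]^m$ is $\Lambda$-Lipschitz.

**(H3)** $g,\varphi:\mathbb R^d\to\mathbb R$ are $1$-Lipschitz.

The bounds equal to $1$ are normalizations. The dynamics is
$$f(x,a,b)=\sigma_0(x)+\sum_{i=1}^m u_i(x,a,b)\,\sigma_i(x).$$
No convexity, separation or Isaacs condition is assumed. As in [10], the value is
$$v_0(x)=\inf_\alpha\sup_{b(\cdot)}\ \Big(\max_{0\le t\le T}g(y(t))\Big)\vee\varphi(y(T)),$$
where $\alpha$ is a non-anticipative strategy, $\dot y=f(y,\alpha[b],b)$ and $y(0)=x$.

**The semi-discrete problem.** Let $\tau=T/N$, $t_k=k\tau$, and
$$F(x,u)=x+\tau\Big(\sigma_0(x)+\sum_iu_i\sigma_i(x)\Big),\qquad u\in U.$$
We allow a different coefficient $u^k$, satisfying (H2), at each step. The semi-discrete values are $V_N=\varphi$ and
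$$V_k(x)=g(x)\vee\max_{b\in B}\min_{a\in A}V_{k+1}\big(F(x,u^k(x,a,b))\big).\tag{1}$$
When $u^k=u$ for all $k$, the classical estimate is [24, 5, 9]
$$|v_0-V_0|\le C\sqrt\tau\quad\text{on }\Omega.\tag{2}$$
We call the dynamics *separated* if $f(x,a,b)=f_1(x,a)+f_2(x,b)$, with $f_1,f_2$ Lipschitz and $f_1(x,A)$, $f_2(x,B)$ convex for all $x$. In that case, by [10, Theorem 2.7],
$$|v_0-V_0|\le C\tau\quad\text{on }\Omega.\tag{3}$$

**Remark 2.1.** The strategy constructed in [10, Proposition B.1(ii)] has to be played with a delay of one step in order to be non-anticipative. For separated dynamics the delay moves the trajectories by $O(\tau)$, as one sees by shifting time in the integral of $f_1$. Thus (3) is unaffected.

A *trajectory* will mean a solution of $\dot y=\sigma_0(y)+\sum_iu_i(t)\sigma_i(y)$ with $u(t)\in U$. We fix a closed ball $K$ such that, on $[0,T]$, all trajectories and all Euler trajectories issued from $\Omega$ stay at distance at least $1$ from its complement.

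**Markov grids.** A *Markov grid* with time step $\tau$ consists of:

- finite sets of nodes $\mathcal N_0,\dots,\mathcal N_N$, each node $\nu$ having a position $x_\nu\in\mathbb R^d$ (positions may coincide);
- probability vectors $P_{\rm in}(x,\cdot)$ on $\mathcal N_0$, Borel in $x\in\Omega$;
- probability vectors $P_k(\nu,u,\cdot)$ on $\mathcal N_{k+1}$, for $\nu\in\mathcal N_k$, Borel in $u\in U$.

It defines the monotone scheme $\hat V_N(\nu)=\varphi(x_\nu)$,
$$\hat V_k(\nu)=g(x_\nu)\vee\sup_{b\in B}\inf_{a\in A}\sum_{\nu'}P_k\big(\nu,u^k(x_\nu,a,b),\nu'\big)\hat V_{k+1}(\nu'),\tag{4}$$
with output $\hat V(x)=\sum_\nu P_{\rm in}(x,\nu)\hat V_0(\nu)$. This includes semi-Lagrangian schemes with any monotone linear interpolation, on meshes that may be unstructured or moving.

The *size* of the grid is $\max_k\#\mathcal N_k$. Its *error* is the supremum of $|\hat V(x)-V_0(x)|$ over $x\in\Omega$ and over all $A,B,(u^k),g,\varphi$ satisfying (H0), (H2) and (H3).

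**Weights.** We write $\xi=(t,x)$, and set $X_0=\partial_t+\sigma_0\cdot\nabla_x$ and $X_i=\sigma_i\cdot\nabla_x$ for $i\ge1$. For a word $I=(i_1,\dots,i_l)$ in the letters $0,\dots,m$, let $X_I=X_{i_1}\cdots X_{i_l}$ and $|I|=l$.

**Definition 2.2.** Integers $1\le w_1\le\dots\le w_d=s$ are *admissible weights* if, for every $\xi\in[0,T]\times K$, there are polynomials $z_1^\xi,\dots,z_d^\xi$ in $(t,x)$ of degree at most $s$ such that
$$X_Iz_j^\xi(\xi)=0\quad\text{for }1\le|I|<w_j,\qquad|\det D_xz^\xi(\xi)|\ge c.$$
The coefficients must be bounded, and $c>0$ fixed, independently of $\xi$.

Let $\Delta_w(x)$ be spanned by $\sigma_1(x),\dots,\sigma_m(x)$ and by the values at $x$ of the Lie brackets of $\sigma_0,\dots,\sigma_m$ of lengths $2,\dots,w$. If $\Delta_w(x)=\mathbb R^d$ for some $w$, the *bracket weights at $x$* are
$$w_j=\min\{w:\ \dim\Delta_w(x)\ge j\}.$$
The system is *equiregular* if these weights exist and are constant on a neighborhood of $K$.

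Given weights, we set
$$n_w=\#\{j:w_j\le w\},\qquad Q=\sum_{j=1}^d\frac{2w_j}{2w_j-1},\qquad S(\varepsilon,\tau)=\varepsilon^{-Q}\Big(\frac{\varepsilon^2}{\tau}\Big)^{n_1/2}.$$

**Proposition 2.3.** *Assume (H1).*

*(i) For an equiregular system, the bracket weights are admissible.*

*(ii) For every system, the weights $w_j=\min\{w\ge1: j\le2(m+1)^w\}$ are admissible. For fixed $m$, they give $Q=d+O(d/\log d)$.*

*(iii) If $\sigma_0$ is affine and $\sigma_1,\dots,\sigma_m$ are constant, the weights $w_j=\lceil j/m\rceil$ are admissible. They give $Q\le d+m(1+\frac12\log 2d)$.*

**Main results.**

**Theorem 2.4 (error estimate).** *Assume (H1), and let $(w_j)$ be admissible weights. There are $C,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $\varepsilon^2\le\tau\le\varepsilon$, the Markov grid of Section 4 has error at most $C\varepsilon$ and size at most $C\,S(\varepsilon,\tau)$. Each of its probability vectors has at most $2^d$ nonzero entries.*

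**Theorem 2.5 (lower bound).** *Assume (H1), and suppose that the bracket weights $(w_j)$ exist at an interior point $x_*$ of $\Omega$. Let $C_0,\eta>0$. For $\varepsilon$ small enough and $\varepsilon^2\le\tau\le\varepsilon$, every Markov grid with time step $\tau$ and error at most $C_0\varepsilon$ has size at least $\varepsilon^\eta S(\varepsilon,\tau)$.*

For an equiregular system the two exponents coincide. The optimal size is then $\varepsilon^{-Q+o(1)}$ for $\tau=\varepsilon^2$, and $\varepsilon^{-Q+n_1/2+o(1)}$ for $\tau=\varepsilon$.

In the next statement, an *operation* is an arithmetic operation or comparison on reals, a square root, logarithm or integer part, an evaluation of the data or of a derivative of some $\sigma_i$, or a local inversion of a nondegenerate polynomial map of degree at most $s$.

**Corollary 2.6 (cost).** *Assume (H0)–(H3), and let $(w_j)$ be admissible weights. Then $v_0$ can be computed on $\Omega$, with uniform error $O(\varepsilon)$, in*
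$$O\big(\varepsilon^{-(Q+2+n_A+n_B)}\log(1/\varepsilon)\big)$$
*operations. For separated dynamics, $Q+2$ can be replaced by $Q-n_1/2+1$. In particular, for fixed $m,n_A,n_B$, the exponent can be taken to be $d+O(d/\log d)$.*

*Conversely, a deterministic algorithm that accesses $\varphi$ by point evaluations, and has error at most $\varepsilon$ for all these games, needs at least $c\,\varepsilon^{-d}$ evaluations in the worst case.*

**Remark 2.7.** Theorem 2.5 concerns grids that serve all coefficients $(u^k)$, as the usual meshes and that of Theorem 2.4 do. It does not exclude a cheaper method designed for one particular game.

Theorem 2.4 and Corollary 2.6 are proved in Section 5, Theorem 2.5 in Appendix A, and Proposition 2.3 in Appendix B.

## 3 Slow coordinates

In Sections 3–5 we fix admissible weights, take $\varepsilon$ small, and assume $\varepsilon^2\le\tau\le\varepsilon$. Define
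$$\delta_1=\tau,\qquad\delta_w=\varepsilon^{2/(2w-1)}\quad(2\le w\le s),\qquad h_w=\varepsilon\sqrt{\delta_w}.$$
Both $\delta_w$ and $h_w$ increase with $w$, and $\prod_jh_{w_j}^{-1}=S(\varepsilon,\tau)$. With $\omega:=\varepsilon^{1-1/(2s)}$, we have
$$h_w\delta_w^{w-1}=\varepsilon^2\quad(w\ge2),\qquad\tau\le\varepsilon\le\omega\le\delta_w^{w-1}\quad(1\le w\le s).\tag{5}$$

We start with a way of discretizing Euclidean norms. A $p\times p$ matrix is *dyadic* if it has the form $E=DM$, where $D$ is diagonal with entries in $2^{\mathbb Z}$ and $M$ is an integer upper triangular matrix with unit diagonal. It is *$R$-adapted* to a Euclidean norm $\|\cdot\|$ on $\mathbb R^p$ if
$$R^{-1}|\lambda|\le\|E\lambda\|\le R|\lambda|\quad\text{for all }\lambda\in\mathbb R^p.$$

**Lemma 3.1.** *(i) There is $R_0=R_0(p)$ such that every Euclidean norm has an $R_0$-adapted dyadic matrix, computable in a bounded number of operations.*

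*(ii) The number of dyadic matrices that are $R$-adapted to a given norm is bounded in terms of $p$ and $R$ only.*

*Proof.* (i) Write $\|v\|=|Lv|$, with $L$ upper triangular with positive diagonal. Choose $D$ so that the diagonal entries of $LD$ lie in $[1,2)$. From each column subtract integer multiples of the preceding columns, working upwards, until the off-diagonal entries lie in $[-1,1]$. The resulting matrix $LDM$ and its inverse are bounded in terms of $p$.

(ii) Let $E=DM$ and $E'=D'M'$ both be $R$-adapted. Then $E^{-1}E'$ and its inverse have norm at most $R^2$. This matrix is triangular with diagonal $D^{-1}D'$, whose entries are therefore powers of two in $[R^{-2},R^2]$. Hence $E^{-1}E'=M^{-1}(D^{-1}D')M'$ has bounded entries in $2^{-n}\mathbb Z$, where $n=\lceil2\log_2R\rceil$. For a given $E$, this leaves boundedly many choices of $E'$. ∎

Let $\mathcal P\simeq\mathbb R^p$ be the space of polynomials in $(t,x)$ of degree at most $s$, and let $|z|$ be the norm of the coefficient vector of $z\in\mathcal P$. The columns of a dyadic matrix are viewed as polynomials. For $1\le w\le s$, set
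$$\|z\|_{w,\xi}^2=|z|^2+\sum_{1\le|I|<w}\big(\delta_w^{|I|-w}X_Iz(\xi)\big)^2.\tag{6}$$
For $w\ge2$, a polynomial of bounded norm moves at speed $O(\delta_w^{w-1})$ at $\xi$, whatever the control. Let $K^+$ be the closed $1$-neighborhood of $K$.

**Lemma 3.2.** *For $\xi=(t,x)$ and $\xi'=(t',x')$ in $[0,T]\times K^+$,*
$$\|z\|_{w,\xi'}\le\exp\big(C|\xi-\xi'|/\delta_w^{w-1}\big)\|z\|_{w,\xi}.\tag{7}$$
*If $\xi$ and $\xi'$ lie on the graph of a trajectory contained in $K^+$, then also*
$$\|z\|_{w,\xi'}\le\exp\big(C|t-t'|/\delta_w\big)\|z\|_{w,\xi}.\tag{8}$$

*Proof.* Each component $\delta_w^{|I|-w}X_Iz$ in (6) has gradient at most $C\delta_w^{1-w}|z|$, which gives (7).

Along a trajectory, its derivative is $\delta_w^{-1}\sum_{i=0}^mu_i\,\delta_w^{|I|+1-w}X_iX_Iz$, where $u_0=1$. If $|I|+1<w$, each term of the sum is bounded by another component of (6). If $|I|+1=w$, it is bounded by $C|z|$. Gronwall's lemma gives (8). ∎

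A *frame* consists of dyadic matrices $E_1,\dots,E_s$ together with, for each $j=1,\dots,d$, a column $z_j$ of $E_{w_j}$. Let $G_w(\xi)$ be the volume of the parallelepiped spanned by the gradients $\nabla_xz_j(\xi)$ with $w_j\ge w$, and put $G_{s+1}=1$. Thus $G_1=|\det D_xz|$.

A *refresh of level $\ell$ at $\xi$* performs the following two steps for $w=\ell,\ell-1,\dots,1$:

- replace $E_w$ by the matrix given by Lemma 3.1(i) for the norm $\|\cdot\|_{w,\xi}$;
- choose the $z_j$ with $w_j=w$ among its columns so as to maximize $G_w(\xi)$, breaking ties in a fixed order.

Coordinates of weight greater than $\ell$ are left unchanged. A refresh of level $s$ needs no previous frame.

**Lemma 3.3.** *There is $\gamma\in(0,1]$, independent of $\varepsilon$ and $\tau$, such that after a refresh of level $\ell$ at $\xi\in[0,T]\times K$,*
$$G_w(\xi)\ge\gamma\,G_{w+1}(\xi)\quad\text{for all }w\le\ell.$$

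*Proof.* Let $q_w=\#\{j:w_j\ge w\}$. The $q_w$ polynomials $z_j^\xi$ of Definition 2.2 with $w_j\ge w$ satisfy $\|z_j^\xi\|_{w,\xi}=|z_j^\xi|\le C$. They are therefore combinations of the columns of $E_w$ with bounded coefficients. Their gradients at $\xi$ are uniformly independent, so the linear map $\lambda\mapsto\nabla_x(E_w\lambda)(\xi)$ has at least $q_w$ singular values larger than $c$.

Compose this map with the projection onto the orthogonal complement of the $q_{w+1}$ gradients already selected. At least $q_w-q_{w+1}$ singular values remain larger than $c$. By the Cauchy–Binet formula, some $q_w-q_{w+1}$ projected columns span a volume at least $\gamma$. Choosing them gives $G_w\ge\gamma G_{w+1}$. ∎

The polynomials $z_j^\xi$ appear only in this proof, and the algorithm does not compute them.

## 4 Algorithm

Let $N_w$ be the largest power of two with $N_w\tau\le\delta_w$. Then $N_1=1$ and $N_w$ divides $N_{w+1}$. Let $\ell(k)$ be the largest $w\le s$ such that $N_w$ divides $k$. In particular $\ell(0)=s$, and
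$$\sum_{k=0}^N\delta_{\ell(k)}\le\sum_{w=1}^s\delta_w\Big(\frac N{N_w}+1\Big)\le s(2T+1).\tag{9}$$

Let $R\ge R_0$ be a constant, fixed in Lemma 5.3. The set $\mathcal N_k$ consists of the pairs (frame, $x$), with position $x\in K$, such that:

**(N1)** $z_j(t_k,x)\in h_{w_j}\mathbb Z$ for every $j$;

**(N2)** $E_w$ is $R$-adapted to $\|\cdot\|_{w,(t_k,x)}$ for every $w$;

**(N3)** $|\det D_xz(t_k,x)|\ge\gamma^s/2$.

We add an absorbing node $\dagger$, placed at the center of $\Omega$.

By (N2), the coefficient vectors of the $z_j$ have norm at most $R$, and this remains true after a refresh. Hence, at any $y\in K$ where the inequality in (N3) holds, the inverse function theorem applies uniformly. The map $z(t_k,\cdot)$ is injective on a ball of fixed radius around $y$. Its local inverse is defined and bounded in $C^2$ on a ball of fixed radius around $z(t_k,y)$.

**Algorithm 1 (Moving grid scheme).** Given $k$, a point $y$, and a frame if $k>0$, define a random element of $\mathcal N_k$ as follows.

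> 1. If $y\notin K$, return $\dagger$. Otherwise perform a refresh of level $\ell(k)$ at $(t_k,y)$.
> 2. If $|\det D_xz(t_k,y)|<\gamma^s/2$, return $\dagger$.
> 3. Round each $z_j(t_k,y)$, independently and without bias, to one of the two neighboring multiples of $h_{w_j}$. Let $\hat x$ be the image of the rounded vector under the local inverse of $z(t_k,\cdot)$.
> 4. Return (frame, $\hat x$) if this pair is a node, and $\dagger$ otherwise.

Let $P_{\rm in}(x,\cdot)$ be the law of the result for $k=0$ and $y=x$. For $\nu\ne\dagger$, let $P_{k-1}(\nu,u,\cdot)$ be its law for the frame of $\nu$ and $y=F(x_\nu,u)$. The values are then computed by (4).

The scheme is deterministic. Step 3 only describes the weights of multilinear interpolation in the coordinates $z$, and there are at most $2^d$ of them.

## 5 Convergence analysis

**Lemma 5.1.** *For every $k$, $\#\mathcal N_k\le C\,S(\varepsilon,\tau)$.*

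*Proof.* To a node (frame, $x$) attach the cell obtained by applying the local inverse of $z(t_k,\cdot)$ to the box
$$z(t_k,x)+\prod_j(-h_{w_j}/2,\,h_{w_j}/2).$$
This cell lies in $K^+$, has diameter at most $C\varepsilon$, and has volume at least $c/S(\varepsilon,\tau)$.

Distinct nodes with the same frame have disjoint cells. Indeed, two intersecting cells lie in a ball on which $z(t_k,\cdot)$ is injective, and by (N1) their boxes are equal or disjoint.

If $x'$ lies in a cell, then (N2), (5) and (7) show that each $E_w$ is $CR$-adapted to $\|\cdot\|_{w,(t_k,x')}$. By Lemma 3.1(ii), boundedly many frames have this property for a given $x'$. The cells thus have bounded overlap, and we conclude by comparing volumes. ∎

Now start the Markov chain from $x\in\Omega$, and drive it by controls in $U$ that may depend on its past. Let $\hat x_k$ be the position of its $k$-th node, and let $y_k$ be the point supplied to Algorithm 1 at step $k$. Put $r_k=\hat x-y_k$ if Step 3 is performed at that step, and $r_k=0$ otherwise. Define
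$$W=\max_{0\le k\le N}\Big|\sum_{i\le k}r_i\Big|.$$

**Lemma 5.2.** *For all $\lambda>0$, $\mathbb P(W\ge\lambda\varepsilon)\le Ce^{-c\lambda}$, uniformly in $x$ and in the controls.*

*Proof.* We bound the conditional variance of the rounding at step $k$. A refreshed coordinate has variance at most $h_{\ell(k)}^2=\varepsilon^2\delta_{\ell(k)}$.

If $z_j$ is not refreshed, then $k\ge1$ and $w=w_j\ge2$. By (N2) and (6), $|X_iz_j(t_{k-1},\hat x_{k-1})|\le R\delta_w^{w-1}$ for all $i$. Taylor's formula and (5) give
$$|z_j(t_k,y_k)-z_j(t_{k-1},\hat x_{k-1})|\le C\tau\delta_w^{w-1}+C\tau^2\le C\tau\delta_w^{w-1}.$$
Rounding a number at distance $r$ from $h\mathbb Z$ has variance $r(h-r)\le hr$. By (N1), the variance of this coordinate is therefore at most $Ch_w\tau\delta_w^{w-1}=C\varepsilon^2\tau$.

The total variance at step $k$ is thus at most $C\varepsilon^2\delta_{\ell(k)}$. Expanding the inverse chart to second order yields
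$$|r_k|\le C\varepsilon,\qquad\big|\mathbb E[r_k\mid\text{past}]\big|+\mathbb E\big[|r_k|^2\mid\text{past}\big]\le C\varepsilon^2\delta_{\ell(k)}.$$
For a unit vector $e$, it follows that $\mathbb E[\exp(e\cdot r_k/\varepsilon)\mid\text{past}]\le1+C\delta_{\ell(k)}$. Hence
$$\prod_{i\le k}\frac{\exp(e\cdot r_i/\varepsilon)}{1+C\delta_{\ell(i)}}$$
is a nonnegative supermartingale, and its denominator is bounded by (9). Apply the maximal inequality with $e$ equal to each coordinate vector and to its opposite. ∎

**Lemma 5.3.** *The constant $R$ can be chosen so that, for $\varepsilon$ small enough, the chain does not visit $\dagger$ on the event $\{W\le\omega\}$.*

*Proof.* Suppose that $\dagger$ has not been visited before step $k$. Let $\bar x(\cdot)$ be the trajectory issued from $x$ with the piecewise constant controls used so far. Since $\tau\le\omega$, the discrete Gronwall lemma shows that each $y_i$ with $i\le k$, and each rounded point produced up to step $k$, is within $C\omega$ of the corresponding $\bar x(t_i)$. Here $C$ does not depend on $R$. In particular, all these points lie in $K$.

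Let $k_w\le k$ be the last step at which $E_w$ was refreshed. Then $t_k-t_{k_w}\le\delta_w$, and no coordinate of weight at least $w$ has changed since step $k_w$. The points $(t_{k_w},y_{k_w})$ are within $O(\delta_s+\omega)=o(1)$ of $(t_k,y_k)$. Lemma 3.3 therefore gives
$$G_w(t_k,y_k)\ge\gamma\,G_{w+1}(t_k,y_k)-o(1),\qquad 1\le w\le s.$$
Hence $G_1(t_k,y_k)\ge\gamma^s-o(1)$. So Step 3 is performed, and its result $\hat x$ satisfies (N1) and (N3).

Finally, $E_w$ is $R_0$-adapted to the norm at $(t_{k_w},y_{k_w})$. Move from this point to the graph of $\bar x$, follow the graph until time $t_k$, and then move to $(t_k,\hat x)$. By (7), (8) and (5), the norm changes by a bounded factor $C_1\ge1$ that does not depend on $R$. Thus (N2) holds with $R=C_1R_0$, and the result is a node. ∎

*Proof of Theorem 2.4.* The size is bounded by Lemma 5.1. To bound the error, we run the chain $(\nu_k)$ and an Euler trajectory $(x_k)$ from the same $x\in\Omega$, with the same actions $(a_k,b_k)$. The chain uses the control $u^k(\hat x_k,a_k,b_k)$, and the Euler trajectory uses $u^k(x_k,a_k,b_k)$.

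On $\{W\le\omega\}$, Lemma 5.3, (H2) and Gronwall's lemma give $\max_k|\hat x_k-x_k|\le CW$. In all cases this distance is at most the diameter of $K$. By Lemma 5.2, for any rule that chooses the actions from the past,
$$\mathbb E\max_k|\hat x_k-x_k|\le C\varepsilon+C\exp(-c\,\varepsilon^{-1/(2s)})\le C\varepsilon.\tag{10}$$

Fix $\kappa>0$ and use the following rule. Stop if $k=N$ or $\hat V_k(\nu_k)=g(\hat x_k)$. In both cases, (H3) and (1) give
$$\hat V_k(\nu_k)-V_k(x_k)\le|\hat x_k-x_k|.$$
Otherwise, choose $b_k$ to be $\kappa$-optimal in (4) at $\nu_k$, and let $a_k$ be an optimal reply to $b_k$ in (1) at $x_k$. Then
$$\hat V_k(\nu_k)-V_k(x_k)\le\mathbb E\big[\hat V_{k+1}(\nu_{k+1})-V_{k+1}(x_{k+1})\mid\text{past}\big]+\kappa.$$
There are finitely many histories, so no measurability question arises. Summing up to the stopping time and using (10), we get $\hat V(x)-V_0(x)\le C\varepsilon+N\kappa$.

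For the opposite inequality, stop when $k=N$ or $V_k(x_k)=g(x_k)$. Otherwise take $b_k$ optimal in (1), and let $a_k$ be a $\kappa$-optimal reply in (4). The same argument gives $V_0(x)-\hat V(x)\le C\varepsilon+N\kappa$. Let $\kappa\to0$. ∎

*Proof of Corollary 2.6.* Take $\tau\in[\varepsilon^2,2\varepsilon^2]$ and use (2). In the separated case, take $\tau\in[\varepsilon/2,\varepsilon]$ and use (3). Then replace $A$ and $B$ by $\varepsilon$-nets, which changes $V_0$ by $O(\varepsilon)$ by (H2) and Gronwall's lemma.

Since $v_0$ is Lipschitz on $\Omega$, it suffices to compute $\hat V$ on an $\varepsilon$-net of $\Omega$. Generate the nodes reachable from this net forward in time, store them in search trees, and apply (4) backward. There are $O(S(\varepsilon,\tau)/\tau)$ nodes in all. Each needs $O(\log(1/\varepsilon))$ operations for each of the $O(\varepsilon^{-n_A-n_B})$ pairs of actions. The exponent $d+O(d/\log d)$ follows from Proposition 2.3(ii).

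For the converse, take $u=0$, $g=0$ and $\varphi\ge0$. Then $v_0=\varphi\circ\Phi$, where $\Phi$ is the flow of $\sigma_0$ at time $T$. The set $\Phi(\Omega)$ contains $c\,\varepsilon^{-d}$ disjoint balls of radius $3\varepsilon$. Suppose that, on the input $\varphi=0$, the algorithm makes no evaluation in one of them, with center $y$. It then cannot distinguish $0$ from $(3\varepsilon-|\cdot-y|)_+$, and its error exceeds $\varepsilon$ on one of these two inputs. ∎

## 6 Examples

The following systems are equiregular, so that Theorems 2.4 and 2.5 give the same exponent.

**Example 1.** Two players move in the plane and control their velocities, as in Example 4 of [10]. All weights equal $1$, and $S(\varepsilon,\tau)=(\varepsilon\sqrt\tau)^{-4}$. For this system, and for every fully actuated one, no Markov grid improves on the exponent of the uniform mesh.

**Example 2.** Two cars move with constant speeds $c_1,c_2>0$ and control their headings $\theta_1,\theta_2$. Here $d=6$ and
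$$\sigma_0=(c_1\cos\theta_1,\,c_1\sin\theta_1,\,0,\,c_2\cos\theta_2,\,c_2\sin\theta_2,\,0),\qquad\sigma_i=\partial_{\theta_i}.$$
The brackets $[\sigma_i,\sigma_0]$ give the lateral directions, and $[\sigma_i,[\sigma_i,\sigma_0]]$ the longitudinal ones. The weights are $(1,1,2,2,3,3)$, and $Q=136/15$.

**Example 3.** Consider the scalar equation $y^{(d)}=u(y,\dots,y^{(d-1)},a,b)$, with $u$ as in (H2). The weights are $w_j=j$, and
$$Q=d+\sum_{j=1}^d\frac1{2j-1}=d+\tfrac12\log d+O(1).$$

The table gives the exponent of $1/\varepsilon$ in the size of the grid. "Uniform" refers to the mesh $h=\varepsilon\sqrt\tau$ required by the classical estimate.

| System | $d$ | Uniform, $\tau=\varepsilon^2$ | Optimal, $\tau=\varepsilon^2$ | Uniform, $\tau=\varepsilon$ | Optimal, $\tau=\varepsilon$ |
|---|---|---|---|---|---|
| Example 1 | 4 | 8 | 8 | 6 | 6 |
| Example 2 | 6 | 12 | 9.07 | 9 | 8.07 |
| Example 3 | 10 | 20 | 12.13 | 15 | 11.63 |

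**Conclusion.** For equiregular systems, the optimal exponent of a Markov grid is determined by the bracket weights and the time step. With few control fields it is asymptotically the exponent needed merely to read the terminal cost. These results concern exponents. The constants in our construction grow quickly with $d$ and $s$, and we have not tested the scheme numerically.

## Appendix A. Proof of Theorem 2.5

Choose brackets $Y_1,\dots,Y_d$ of lengths $w_1,\dots,w_d$, among those defining the spaces $\Delta_w$, that are independent at $x_*$. They remain uniformly independent on a closed ball $\mathcal O\subset\Omega$ centered at $x_*$. We first construct short controls that move the state in these directions.

**Lemma A.1.** *For each $w\le s$ there are an integer $M$ and constants $c,C$ with the following property. Let $\theta>0$ be small and $\zeta\in[0,c\,\theta^w]^{n_w}$. There is a control with values in $U$, constant on each of $M$ consecutive intervals of length $\theta$ and continuous in $\zeta$, whose flow $\Phi_\zeta$ satisfies*
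$$\Big|\Phi_\zeta(y)-\Phi_0(y)-\sum_{j\le n_w}\zeta_jY_j(y)\Big|\le C\theta^{w+1},\qquad y\in\mathcal O.\tag{11}$$

*Proof.* Work in the tensor algebra on letters $e_0,\dots,e_m$, truncated beyond degree $w$. In the Lie algebra generated by these letters, let $\mathfrak h$ be the ideal generated by $e_1,\dots,e_m$. Identify the group $\mathcal H=\exp\mathfrak h$ with $\mathfrak h$, so that its product is polynomial. For $u\in\mathbb R^m$ and $l\ge0$, set
$$\chi_l(u)=\exp(le_0)\exp\Big(e_0+\sum_iu_ie_i\Big)\exp(-(l+1)e_0)\in\mathcal H.$$
Then $\chi_l(0)=1$, and
$$\Sigma(u^0,\dots,u^{M-1}):=\prod_{l<M}\exp\Big(e_0+\sum_iu_i^le_i\Big)=\Big(\prod_{l<M}\chi_l(u^l)\Big)\exp(Me_0).$$

The Zariski closures of the images of the maps $\prod_{l<M}\chi_l$ form an increasing sequence of irreducible varieties. From some $M$ on, they are all equal to one variety $\mathcal Z$. For $l\ge M$ we have $\mathcal Z\chi_l(u)\subset\mathcal Z$, with equality by dimension.

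The Lie algebra of the closed subgroup $\{h\in\mathcal H:\mathcal Zh=\mathcal Z\}$ therefore contains the vectors
$$\partial_{u_i}\chi_l(0)=e^{l\,\mathrm{ad}\,e_0}\int_0^1e^{t\,\mathrm{ad}\,e_0}e_i\,dt,\qquad l\ge M.$$
Since $\mathrm{ad}\,e_0$ is nilpotent, their span contains all the $(\mathrm{ad}\,e_0)^ne_i$, which generate $\mathfrak h$. Thus $\mathcal Z=\mathcal H$.

A polynomial map with Zariski dense image is a submersion on a dense open set. So $\Sigma$ is a submersion into $\mathcal H\exp(Me_0)$ at some interior point $\bar u$ of $U^M$. Let $B_j\in\mathfrak h$ be the formal bracket corresponding to $Y_j$. For $j\le n_w$ we have $\zeta_j\theta^{-w_j}\le c$. If $c$ is small, the implicit function theorem gives $u(\zeta)\in U^M$ such that
$$\Sigma(u(\zeta))=\Sigma(\bar u)\exp\Big(\sum_j\zeta_j\theta^{-w_j}B_j\Big).$$

Use these $M$ values on intervals of length $\theta$. By Taylor's formula, the flow is obtained up to $O(\theta^{w+1})$ by replacing each word $e_I$ in $\Sigma$ with $\theta^{|I|}X_I\mathrm{Id}(y)$. The terms that depend on $\zeta$ add up to $\sum_j\zeta_jY_j(y)+O(\theta|\zeta|+|\zeta|^2)$, which proves (11). ∎

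We call this control a *manoeuvre*. We now argue along an arbitrary sequence $\varepsilon\to0$, with time steps and grids as in the theorem.

For a random vector $y$, let $H_\rho(y)$ be the Shannon entropy of $\lfloor y/\rho\rfloor\in\mathbb Z^d$. We write $y=O_P(\rho)$ if $\lim_{L\to\infty}\limsup_{\varepsilon\to0}\mathbb P(|y|>L\rho)=0$. For $\varepsilon^2\le\rho\le\varepsilon$ and random vectors in a fixed bounded set, we use two facts.

**(E1)** If $\Psi$ is a random, uniformly bi-Lipschitz map independent of $y$, then $H_\rho(\Psi(y))\ge H_\rho(y)-C$.

**(E2)** If $y-y'=O_P(\rho)$, then $H_\rho(y')=H_\rho(y)+o(\log(1/\varepsilon))$.

For (E1), condition on $\Psi$: the cube containing $\Psi(y)$ determines that of $y$ up to boundedly many choices. For (E2), the entropy of $\lfloor y/\rho\rfloor-\lfloor y'/\rho\rfloor$ is at most $C_L+C\,\mathbb P(|y-y'|>L\rho)\log(1/\varepsilon)$, for every $L$.

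**Step 1: the scales.** Fix an integer $J$, on which constants may now depend. There are $sJ$ stages $i=0,\dots,sJ-1$. The first $J$ have weight $w=s$, the next $J$ have weight $s-1$, and so on. Put $\rho_0=\varepsilon$ and, at a stage $i$ of weight $w$,
$$\theta_i=\max(\tau,\rho_i^{1/w}),\qquad\rho_{i+1}=\varepsilon\sqrt{\theta_i}.$$
Define $h_w$ as in Section 3. If $\rho_i\ge h_w$, then
$$1\le\rho_{i+1}/h_w\le(\rho_i/h_w)^{1/2}.$$
Indeed, for $w\ge2$ the middle term equals $(\rho_i/h_w)^{1/(2w)}$. For $w=1$ it equals $\max(1,\rho_i/\tau)^{1/2}$, and $h_1\le\tau$.

By induction, $(\rho_i)$ and $(\theta_i)$ are nonincreasing, and the scale $\bar\rho_w$ reached after the last stage of weight $w$ satisfies
$$h_w\le\bar\rho_w\le h_w\,\varepsilon^{-2^{-J}}.\tag{12}$$
Also $\theta_0\to0$ and $\rho_{i+1}=o(\varepsilon)$. Since $\theta_i^w\le\varepsilon$, we have
$$\theta_i^{w+1}\le\rho_{i+1}.\tag{13}$$

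**Step 2: a random control.** A *block of type $i$* starts with a manoeuvre for the weight $w$ of stage $i$. Its intervals have length $\tau\lceil\theta_i/\tau\rceil\le2\theta_i$, and its parameter is uniform in $[0,c\rho_i]^{n_w}$. Unless $i$ is the last stage, the manoeuvre is followed by $\lceil\theta_i/\theta_{i+1}\rceil$ blocks of type $i+1$. By backward induction, a block of type $i$ lasts between $\theta_i$ and $C\theta_i$.

Let the initial point be uniform in a small ball around $x_*$. Choose $T_0\in(0,T]$ so that all trajectories issued from this ball stay in $\mathcal O$ until time $T_0$. Apply as many blocks of type $0$ as fit in $[0,T_0]$, and then the zero control. All parameters and the initial point are independent.

Let $y_k$ be the exact position at time $t_k$, and let $\nu_k$ be the Markov chain driven by the same controls. Call $k$ a *junction* if a manoeuvre begins or ends at $t_k$. At a junction the future controls are independent of the past. Consequently,
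$$\text{given }\nu_k,\text{ the future controls and nodes are independent of }y_k.\tag{14}$$

**Step 3: information lost by the chain.** For a fixed initial point and fixed controls, apply the error bound to the game in which the $u^k$ are these constant values, $g=0$, and $\varphi$ is the distance to the endpoint of the Euler trajectory. Its value $V_0$ at that initial point is $0$. Since the Euler error is $O(\tau)$, averaging gives
$$\mathbb E|x_{\nu_N}-y_N|\le C\varepsilon.\tag{15}$$

Let $\psi(z)=\varepsilon\sqrt{\varepsilon^2+|z|^2}$. This function is strictly convex and $\varepsilon$-Lipschitz, and $\varepsilon|z|\le\psi(z)\le\varepsilon^2+\varepsilon|z|$. At a junction $k$, let $\hat y_k$ be the function of $\nu_k$ that minimizes
$$\mathcal E_k=\mathbb E\,\psi(y_k-\hat y_k),$$
and put $Z_k=y_k-\hat y_k$. Then $\hat y_k\in\mathcal O$, because projection onto $\mathcal O$ decreases distances to $y_k$. Moreover $\mathbb E[\nabla\psi(Z_k)\mid\nu_k]=0$.

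Let $\Psi_{k,l}$ be the random flow from $t_k$ to $t_l$. It is uniformly bi-Lipschitz. By (14), the point $\Psi_{k,N}^{-1}(x_{\nu_N})$ is independent of $y_k$ given $\nu_k$. Minimality and (15) give
$$\mathcal E_k\le\mathbb E\,\psi\big(y_k-\Psi_{k,N}^{-1}(x_{\nu_N})\big)\le C\varepsilon^2,\qquad\mathbb E|Z_k|\le C\varepsilon.\tag{16}$$

For junctions $k<l$, put $D_{k,l}=\Psi_{k,l}(\hat y_k)-\hat y_l$. The map $\Psi_{k,l}-\mathrm{Id}$ is $C(t_l-t_k)$-Lipschitz, so
$$|Z_l-Z_k-D_{k,l}|\le C(t_l-t_k)|Z_k|.$$
By (14), $\mathbb E[\nabla\psi(Z_k)\cdot D_{k,l}]=0$. Set
$$\beta(Z,D)=\psi(Z+D)-\psi(Z)-\nabla\psi(Z)\cdot D\ge0.$$
Using (16) and the Lipschitz bound on $\psi$, we obtain, for a suitable constant $C_2$,
$$\mathbb E\,\beta(Z_k,D_{k,l})\le\mathcal A_l-\mathcal A_k,\qquad\mathcal A_k:=\mathcal E_k+C_2t_k\varepsilon^2.\tag{17}$$
In particular $\mathcal A$ is nondecreasing along junctions, and its total increase is at most $C\varepsilon^2$.

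The Hessian of $\psi$ is at least $\varepsilon^3(\varepsilon^2+|z|^2)^{-3/2}$ times the identity. Therefore
$$\beta(Z,D)\ge\tfrac12(L+2)^{-3}\min(|D|,\varepsilon)^2\quad\text{if }|Z|\le L\varepsilon.$$
Suppose that $\mathcal A_l-\mathcal A_k\le C\rho^2$ with $\rho=o(\varepsilon)$. For fixed $L,L'$ and small $\varepsilon$, (16), (17) and Markov's inequality give
$$\mathbb P(|D_{k,l}|>L'\rho)\le C/L+C(L+2)^3/L'^2.$$
Letting $L'\to\infty$ and then $L\to\infty$, we conclude that
$$\mathcal A_l-\mathcal A_k\le C\rho^2\ \text{ and }\ \rho=o(\varepsilon)\quad\Longrightarrow\quad D_{k,l}=O_P(\rho).\tag{18}$$

**Step 4: nested blocks with little loss.** There are at least $c/\theta_0$ blocks of type $0$. On one of them, $\mathcal A$ increases by at most $C\varepsilon^2\theta_0$. Within it, there is a block of type $1$ on which the increase is at most $C\varepsilon^2\theta_1$. Continuing, we select nested blocks such that the increase on the block of type $i$ is at most $C\varepsilon^2\theta_i=C\rho_{i+1}^2$. This selection is deterministic, since $\mathcal A$ is.

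Let $k_i$ be the start of the selected block of type $i$, and let $k_{sJ}$ be the end of the last one. The interval $[k_i,k_{i+1}]$ lies in the selected block of type $i$. By (18),
$$\hat y_{k_{i+1}}=\Psi_{k_i,k_{i+1}}(\hat y_{k_i})+O_P(\rho_{i+1}).\tag{19}$$

**Step 5: growth of the entropy.** Consider a stage $i$ of weight $w$. Write $\Psi_{k_i,k_{i+1}}=\Psi'\circ\Phi_\zeta$, where $\Phi_\zeta$ is the flow of the first manoeuvre of the block. The variables $\hat y_{k_i}$, $\zeta$ and $\Psi'$ are independent.

By (11) and (13), conditionally on $\hat y_{k_i}$, the point $\Phi_\zeta(\hat y_{k_i})$ lies in any given cube of side $\rho_{i+1}$ with probability at most $C(\rho_{i+1}/\rho_i)^{n_w}$. This point is also within $C\rho_i$ of $\Phi_0(\hat y_{k_i})$. Its cube therefore determines $\lfloor\hat y_{k_i}/\rho_i\rfloor$ up to boundedly many choices. The chain rule for entropy gives
$$H_{\rho_{i+1}}\big(\Phi_\zeta(\hat y_{k_i})\big)\ge H_{\rho_i}(\hat y_{k_i})+n_w\log(\rho_i/\rho_{i+1})-C.$$
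Applying (E1) to $\Psi'$ and (E2) to (19), we obtain
$$H_{\rho_{i+1}}(\hat y_{k_{i+1}})\ge H_{\rho_i}(\hat y_{k_i})+n_w\log(\rho_i/\rho_{i+1})-o(\log(1/\varepsilon)).\tag{20}$$

The initial point is uniform in a ball. Hence (E1), (E2) and (16) give
$$H_{\rho_0}(\hat y_{k_0})\ge(d-o(1))\log(1/\varepsilon).$$
We sum (20) over all stages, using $n_s=d$. Since $\hat y_{k_{sJ}}$ is a function of the node,
$$\log\#\mathcal N_{k_{sJ}}\ge\sum_{j=1}^d\log(1/\bar\rho_{w_j})-o(\log(1/\varepsilon)).$$
By (12), the right-hand side is at least
$$\log S(\varepsilon,\tau)-\big(d\,2^{-J}+o(1)\big)\log(1/\varepsilon).$$
Choosing $J$ with $d\,2^{-J}<\eta$ proves the theorem. ∎

## Appendix B. Proof of Proposition 2.3

(i) In space-time, the brackets of $X_0,\dots,X_m$ of length at most $w$ span $\mathbb RX_0\oplus\Delta_w$. These spaces have constant dimensions, and the last one is $\mathbb R^{d+1}$.

We use the following classical result ([7], [19, Chapter 2]). Take a basis of brackets adapted to this flag at $\xi$, and define local coordinates by composing their flows from $\xi$. These coordinates are privileged: the coordinate $z$ attached to a bracket of length $w$ satisfies $X_Iz(\xi)=0$ for $|I|<w$.

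Since the dimensions are constant, a basis adapted at one point stays adapted nearby, and the coordinates depend smoothly on $\xi$. By compactness, their derivatives and inverse Jacobians can be bounded uniformly for $\xi\in[0,T]\times K$.

The $d-n_1$ coordinates of weight at least $2$ satisfy $\partial_tz=-\sigma_0\cdot\nabla_xz$ at $\xi$. Their spatial gradients are therefore uniformly independent. Complete them with $n_1$ linear functions of $x$, whose gradients form an orthonormal basis of the orthogonal complement. The Taylor polynomials of degree $s$ at $\xi$ of these $d$ functions satisfy Definition 2.2.

(ii) Fix $\xi=(t_0,x_0)$. Let $L_w$ be spanned by the vectors $X_I\mathrm{Id}(x_0)$, where $|I|\le w$ and $I$ contains a nonzero letter. Then $\dim L_w\le r_w:=2(m+1)^w$. Choose an orthonormal basis $(e_j)$ of $\mathbb R^d$ such that $e_j\perp L_w$ whenever $j>r_w$.

Let $\pi(t)$ be the Taylor polynomial of degree $s$ at $t_0$ of the integral curve of $\sigma_0$ through $(t_0,x_0)$. Set
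$$z_j^\xi(t,x)=e_j\cdot(x-\pi(t)).$$
These polynomials have bounded coefficients, and $|\det D_xz^\xi|=1$. Let $1\le|I|<w_j$. If all letters of $I$ are $0$, then $X_Iz_j^\xi(\xi)=0$ by the choice of $\pi$. Otherwise $X_Iz_j^\xi(\xi)=e_j\cdot X_I\mathrm{Id}(x_0)$, which vanishes because $j>r_{w_j-1}$.

The weights are thus admissible. Since $w_j\ge\log(j/2)/\log(m+1)$, we have $Q-d\le\sum_j1/w_j=O(d/\log d)$.

(iii) Let $M$ be the linear part of $\sigma_0$. Then $L_w$ is spanned by the vectors $M^l\sigma_i$ with $l<w$ and $1\le i\le m$. The construction in (ii) applies with $r_w=mw$, and
$$Q-d\le m\sum_{w=1}^d\frac1{2w-1}\le m\big(1+\tfrac12\log2d\big).\qquad∎$$
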